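# Non-Monotone Contextual Cascading Bandits with Unknown Reward Functions and Approximation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial cascading bandits of Li et al. (2016), an agent reaches $\tilde O(\sqrt n)$ regret using an $\alpha$-approximation oracle, without knowing the reward function, provided this function is Lipschitz and monotone. We determine the cost of relaxing monotonicity. Suppose that realized rewards are observed, that every list is fully observed with probability at least $p\ge n^{-1/5}$, and that monotonicity may fail on a known set of items whose features span $r\ge1$ dimensions. For every fixed $\alpha\in(0,1)$, the minimax $\alpha$-regret is

$$p^{-r/(3r+4)}\,n^{(2r+2)/(3r+4)},$$

up to factors polynomial in the dimension, the list length and $\ln n$. In particular, one non-monotone item raises the regret to order $n^{4/7}$. The lower bound uses lists of length at most three and a number of items that grows with $n$, and it allows unlimited oracle calls. The matching algorithm makes at most one call per step. Given enough calls, $\tilde O(\sqrt n)$ regret returns for fixed $p$ if the oracle is exact or the reward function can be evaluated.

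## 1. Introduction

In a multi-armed bandit problem, a learning agent acts repeatedly in an unknown environment and is judged by the reward it loses while learning. In combinatorial bandits, an action is built from several base arms, and finding the best action may be hard even when all means are known. The usual remedy is to give the agent an offline $\alpha$-approximation oracle and to compare it with an $\alpha$ fraction of the optimum (Chen et al., 2013).

Li et al. (2016) brought this approach to ordered lists with linear features, where only a prefix of the chosen list is observed. Their algorithm, C³-UCB, passes upper confidence bounds to the oracle and plays its answer. They emphasize that the agent does not need the definition of the reward function. In their Section 4.3, they add that monotonicity is unnecessary if one can maximize the reward jointly over lists and over the confidence ellipsoid. That option gives up both the offline oracle and the freedom not to know the reward.

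There are thus three desirable relaxations: an approximate oracle, an unknown reward function, and a non-monotone reward function. The last is relevant whenever a mean should be close to a target, as with the load on a link or the difficulty of a survey question. We show that, given enough oracle calls, any two of the relaxations are compatible with $\tilde O(\sqrt n)$ regret, but all three together are not.

First, we prove a lower bound of order $n^{(2r+2)/(3r+4)}$ for fixed $\alpha<1$ and Lipschitz rewards, when the number of items may grow with $n$. Here $r$ is the dimension spanned by the features of the non-monotone items. For $r=0,1,2,3,\dots$ the exponents are

$$\tfrac12,\ \tfrac47,\ \tfrac35,\ \tfrac8{13},\ \dots\ \longrightarrow\ \tfrac23,$$

and the first is the rate of Li et al. The obstacle is statistical, since the bound holds even if the agent is given the oracle's entire input-output table.

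Second, we give an algorithm, C³-Probe, that attains this rate with at most one oracle call per step. For $n\ge p^{-5}$ it also matches the lower bound's dependence on the observation probability $p$.

Finally, we locate the transition near $\alpha=1$. For fixed $p$ and $\alpha\ge\frac12$, the minimax rate is $\sqrt n+\min\{(1-\alpha)n,\ n^{(2r+2)/(3r+4)}\}$. If the agent observes weights but no rewards, the last exponent becomes $2/3$ for every $r\ge1$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and the results, and Section 5 concludes. The appendices contain the complete proofs.

## 2. Related Work

Table 1 compares the closest settings. We discuss the rates in Section 4.3.

| | context | approximation oracle | unknown reward function | non-monotone |
|---|---|---|---|---|
| C³-UCB (Li et al., 2016) | yes | yes | yes | no |
| Joint maximization (Li et al., 2016) | yes | no | no | yes |
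| CTS (Wang & Chen, 2018) | no | no | yes | yes |
| C³-Probe (this paper) | yes | yes | yes | yes |

*Table 1. Settings covered by each method.*

The bound of Li et al. (2016) has been sharpened for structured rewards. Vial et al. (2022) used variance-aware estimates for the disjunctive objective. Liu et al. (2023) removed the dependence on the observation probability under the smoothness condition of Wang & Chen (2017), and on the list length under a stronger condition. These results concern monotone rewards.

The closest work is that of Wang & Chen (2018). Their combinatorial Thompson sampling (CTS) has a gap-dependent guarantee without monotonicity when the oracle is exact. They also show that Thompson sampling can have linear regret with an approximation oracle. Perrault (2022) recovered logarithmic regret for oracles that decompose into exactly solvable subproblems. The negative result of Wang and Chen concerns one algorithm, whereas ours applies to every agent. Hu & Ghuge (2026) and Harada et al. (2026) examine the role of monotonicity in a different semi-bandit model, where the object to be learned is the input distribution of a stochastic optimization problem.

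Our lower bound combines two classical mechanisms: the hidden bump of Lipschitz bandits (Kleinberg, 2004; Kleinberg et al., 2008) and the costly revealing action of partial monitoring (Cesa-Bianchi et al., 2006). The new ingredient is a single oracle that is valid for all the hard instances and hides an $r$-dimensional search in lists of length three. Our algorithm borrows rare updates from Abbasi-Yadkori et al. (2011), Gaussian perturbations from Agrawal & Goyal (2013), and exponential weights from Auer et al. (2002).

## 3. Problem Formulation

We follow the model of Li et al. (2016). There is a set $E$ of $L$ items and a known set $\mathcal S$ of feasible lists, each consisting of at most $K$ distinct items. Every item belongs to some feasible list. The horizon is $n\ge2$.

At time $t$ the agent sees features $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$, which are fixed in advance. It then plays a list $\boldsymbol A_t=(\boldsymbol a^t_1,\boldsymbol a^t_2,\dots)\in\mathcal S$. Given the past and $\boldsymbol A_t$, the items have independent $R$-sub-Gaussian weights with means

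$$w_t(a)=\theta_*^\top x_{t,a}\in[0,1],\qquad\|\theta_*\|_2\le1.$$

The agent observes the weights of the first $\boldsymbol O_t$ items. The decision to stop after an item depends only on the weights seen up to that item. Every list is observed in full with conditional probability at least $p>0$, so $p$ is a lower bound on the parameter $p^*$ of Li et al.

Except in Section 4.2.3, the agent also observes a reward $\boldsymbol y_t\in[0,1]$ with conditional mean $f(\boldsymbol A_t,w_t)$. The function $f:\mathcal S\times[0,1]^E\to[0,1]$ is unknown and satisfies two assumptions.

**Lipschitz continuity.** There are position discounts $\gamma_k\in[0,1]$ such that, for $A=(a_1,\dots,a_{|A|})$,

$$|f(A,w)-f(A,w')|\le B\sum_{k=1}^{|A|}\gamma_k|w(a_k)-w'(a_k)|.$$

We write $C_\gamma=\sum_{k\le K}\gamma_k^2$.

**Monotonicity outside rank $r$.** There is a known set $E_0\subseteq E$ of *irregular* items, and $f$ is non-decreasing in $w(a)$ for every *regular* item $a\notin E_0$. All features of irregular items lie in one subspace $\mathcal U$ of dimension at most $r$.

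The case $E_0=\emptyset$ is the assumption of Li et al. The case $r=d$, $E_0=E$ imposes no monotonicity.

The agent knows $n,d,K,r,p,\alpha,B,R$ and the discounts. It may call a deterministic oracle $\mathcal O_{\mathcal S}$ satisfying

$$f(\mathcal O_{\mathcal S}(w),w)\ge\alpha\max_{A\in\mathcal S}f(A,w)\qquad\text{for all }w\in[0,1]^E.$$

With $f_t^*=\max_Af(A,w_t)$, the $\alpha$-regret is

$$R^\alpha(n)=\mathbb E\sum_{t=1}^n\big(\alpha f_t^*-f(\boldsymbol A_t,w_t)\big).$$

The summands may be negative, and our lower bounds account for this.

Let $\mathcal M(n)$ be the minimax $\alpha$-regret over instances with $B=R=1$, all $\gamma_k=1$ and arbitrary $L$, with no limit on oracle calls. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $d,K,B,R$ and $\ln n$. Define

$$\Phi_r=p^{-r/(3r+4)}\,n^{(2r+2)/(3r+4)}.$$

We have $\Phi_r/\sqrt{n/p}=(n^rp^{r+4})^{1/(6r+8)}$ and $n/\Phi_r=(n^{r+2}p^r)^{1/(3r+4)}$. Hence

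$$1/p\le\sqrt{n/p}\le\Phi_r\le n\qquad\text{if }r\ge1\text{ and }n\ge p^{-5}.\tag{1}$$

## 4. Algorithms and Results

### 4.1. Algorithm

We begin with the idea of the design. An upper confidence bound is a safe oracle input for a regular item, but an irregular item needs an input close to its true mean. The algorithm estimates these means coarsely by forced exploration. It then draws a pool of random refinements, called *probes*, and uses the observed rewards to compete with the best one.

Set

$$\beta=R\sqrt{d\ln(1+nK/d)+2\ln n}+1,\qquad H=1+d\log_2(1+nK/d),$$

$$\Lambda=6\beta\sqrt d\,\max\{1,B\sqrt{C_\gamma}\}.$$

Time is divided into epochs. At the start of an epoch, compute $V=I+\sum xx^\top$ and $\hat\theta=V^{-1}\sum vx$. The sums run over all previously observed pairs of a feature $x$ and a weight $v$. Both $V$ and $\hat\theta$ stay fixed during the epoch. Define the widths of items and lists by

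$$\sigma_t(a)=\|x_{t,a}\|_{V^{-1}},\qquad s_t(A)=\min\Big\{1,\Big(\sum_{a\in A}\sigma_t(a)^2\Big)^{1/2}\Big\}.$$

An epoch ends as soon as the quantities $\boldsymbol u_t=\min\{1,\sum_{k\le\boldsymbol O_t}\sigma_t(\boldsymbol a^t_k)^2\}$ from its steps add up to at least 1.

**Lemma 4.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *With probability at least $1-1/n$, every epoch satisfies*

$$\|\hat\theta-\theta_*\|_V\le\beta.\tag{2}$$

The cited theorem assumes predictable features and conditionally $R$-sub-Gaussian noise. It gives the radius $R\sqrt{\ln\det V+2\ln(1/\delta)}+1$ at all times with probability $1-\delta$. We apply it in the order $(t,k)$ to the features $\mathbb 1\{\boldsymbol O_t\ge k\}x_{t,\boldsymbol a_k^t}$, which are predictable by the assumption on stopping. We also use $\det V\le(\operatorname{tr}V/d)^d\le(1+nK/d)^d$.

A probe is a vector $\xi\in\mathbb R^d$ with $\|\xi\|_2\le3\sqrt d$. Its oracle input is

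$$U_t^\xi(a)=\begin{cases}\operatorname{clip}\big(\hat\theta^\top x_{t,a}+\beta\sigma_t(a)\big),&a\notin E_0,\\[2pt]\operatorname{clip}\big(\hat\theta^\top x_{t,a}+\beta\,\xi^\top V^{-1/2}x_{t,a}\big),&a\in E_0,\end{cases}$$

where clip is the projection onto $[0,1]$.

**Lemma 4.2.** *When (2) holds, any list $A$ and any probes $\xi,\xi'$ satisfy*

$$|f(A,U_t^\xi)-f(A,w_t)|\le\min\{1,\Lambda s_t(A)\},\qquad|f(A,U_t^\xi)-f(A,U_t^{\xi'})|\le\Lambda s_t(A).$$

*Proof.* Any two of $w_t(a)$, $U_t^\xi(a)$ and $U_t^{\xi'}(a)$ differ by at most $6\beta\sqrt d\,\sigma_t(a)$. Lipschitz continuity and the Cauchy-Schwarz inequality therefore bound both differences by $\Lambda(\sum_{a\in A}\sigma_t(a)^2)^{1/2}$. Both are also at most 1, and $\Lambda\ge1$. □

**Algorithm 1: C³-Probe**

Parameters: $\varepsilon,\rho\in(0,1]$, $\ J=\lceil4\rho^{-r}\ln(nH)\rceil$, $\ \eta=\sqrt{2H\ln J/(nJ)}$.

For $t=1,\dots,n$:

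1. If an epoch starts, recompute $V$ and $\hat\theta$. Draw $\xi_1,\dots,\xi_J$ independently from $N(0,I)$ conditioned on $\|\xi\|_2\le3\sqrt d$. Let $\pi$ be uniform on $[J]$.
2. If some $a\in E_0$ has $\sigma_t(a)>\varepsilon/\sqrt K$, play a feasible list containing $a$. Such a step is *forced*.
3. Otherwise:
   - Draw $\boldsymbol I_t\sim\pi$ and play $\boldsymbol A_t=\mathcal O_{\mathcal S}(U_t^{\xi_{\boldsymbol I_t}})$.
   - Set $\boldsymbol\ell_t=1-\frac12\big(\boldsymbol y_t+\min\{1,\Lambda s_t(\boldsymbol A_t)\}\big)$.
   - Multiply $\pi(\boldsymbol I_t)$ by $\exp(-\eta\boldsymbol\ell_t/\pi(\boldsymbol I_t))$ and renormalize $\pi$.
4. Store the observed weights and check whether the epoch ends.

### 4.2. Results

#### 4.2.1. General Results

Our main theorem is the following lower bound.

**Theorem 4.3.** *Let $1\le r\le d$, $K\ge3$, $\alpha\in(0,1]$ and $n\ge p^{-5}$. For every agent, there is an instance with $B=R=1$ and all $\gamma_k=1$ on which*

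$$R^\alpha(n)\ge\frac{\alpha}{2000}\Big(\sqrt n+r^{-3/2}\min\{(1-\alpha)n,\ \Phi_r\}\Big).$$

*This holds even if the agent knows all oracle answers, all features and the stopping rule in advance. For fixed $r$, the instance has $O(n^2/\alpha)$ items. If $d>r$, at most $r$ of them are irregular.*

*Proof (sketch).* The optimal list is hidden among many worthless ones, so it serves only to set the benchmark. The oracle rounds its input to a grid point $z\in\mathbb R^r$ and returns a list labelled $z$. This list meets the benchmark if $z$ is the true point $z_*$, and falls slightly short on average otherwise. The shortfall is permitted because a wrong input also lowers the value of the hidden list. To find $z_*$, the agent must either buy observations of the irregular items or test grid points one at a time. Appendix A gives the complete proof. □

**Theorem 4.4.** *Let $r\ge1$ and $\alpha\in(0,1]$. C³-Probe makes at most one oracle call per step and satisfies*

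$$R^\alpha(n)\le\frac{2HK}{p\varepsilon^2}+\Lambda n\rho\varepsilon+2\sqrt{2HnJ\ln J}+\Lambda\sqrt{\frac{2Hn}{p}}+2.\tag{3}$$

*If $n\ge p^{-5}$, the choice $\varepsilon=(p\Phi_r)^{-1/2}$ and $\rho=(n/\Phi_r^2)^{1/r}$ gives $R^\alpha(n)=\tilde O(\Phi_r)$.*

*Proof (sketch).* The first term counts forced steps. With high probability, each pool contains a probe whose error on the irregular items is of order $\rho\varepsilon$, which gives the second term. The third term is the cost of competing with that probe, and the fourth pays for the bonus in step 3. Appendix B gives the complete proof. □

Since $\Phi_r\le n$, the two theorems match.

**Corollary 4.5.** *Fix $\alpha\in(0,1)$. If $1\le r\le d$, $K\ge3$ and $n\ge p^{-5}$, then $\mathcal M(n)=\tilde\Theta(\Phi_r)$.*

#### 4.2.2. Nearly Exact Oracles and Known Reward Functions

The next theorem shows that the lower bound needs both an inexact oracle and an unknown reward function.

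**Theorem 4.6.** *Suppose $(3n\sqrt K)^d$ oracle calls are allowed per step. For every $r\le d$, the following bounds are attainable without observing rewards.*

*(a) With $f$ unknown, $R^\alpha(n)\le(1-\alpha)n+\tilde O(\sqrt{n/p})$.*

*(b) If the agent can evaluate $f$, then $R^\alpha(n)=\tilde O(\sqrt{n/p})$.*

The proof is in Appendix C. Combine part (a) with Theorems 4.3 and 4.4, under the conditions of Theorem 4.3. For fixed $p$, and uniformly over $\alpha\in[\frac12,1]$, we obtain

$$\mathcal M(n)=\tilde\Theta\Big(\sqrt n+\min\big\{(1-\alpha)n,\ n^{(2r+2)/(3r+4)}\big\}\Big).$$

For fixed $d$ and $K$, square-root regret therefore survives exactly when $1-\alpha=\tilde O(n^{-1/2})$.

#### 4.2.3. Unobserved Rewards

The formal history in Li et al. (2016) records only the observed weights. Under that feedback, a single irregular item already has the largest possible effect on the exponent.

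**Theorem 4.7.** *Suppose rewards are not observed. Let $1\le r\le d$, $K\ge3$, $\alpha\in(0,1]$ and $n\ge1/p$, and put*

$$\Psi=\sqrt{n/p}+\min\{(1-\alpha)n,\ p^{-1/3}n^{2/3}\}.$$

*Then $\alpha\Psi/2000\le\mathcal M(n)\le\tilde O(\Psi)$.*

The proof is in Appendix D.

### 4.3. Discussions

The exponent reflects a balance of three costs. Locating the irregular means to precision $\varepsilon$ from their weights costs $1/(p\varepsilon^2)$. Searching the remaining region at resolution $\Delta$ from the rewards costs $\sqrt{n(\varepsilon/\Delta)^r}$. Stopping at that resolution costs $n\Delta$. The three are equal at $\Phi_r$. For fixed $p$, this is smaller than both the rate $n^{2/3}$ obtained from weights alone and the rate $n^{(r+1)/(r+2)}$ of Lipschitz bandits.

The guarantee of Li et al. is sensitive to small violations of monotonicity. In our hard instances with $d>r$, raising weights never lowers $f$ by more than $\Phi_r/(200n)$. For $r=1$ and fixed $p$ and $\alpha<1$, a violation of order $n^{-3/7}$ on one item thus suffices to force regret of order $n^{4/7}$. Their remark on joint maximization is unaffected, since it assumes stronger access to $f$.

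The results have several limits. The hard reward functions have a kink, and we claim no such lower bound for smooth rewards. The number of items in the lower bound grows with $n$, although neither our upper bounds nor those of Li et al. depend on it. We have not optimized the factors in $d$ and $K$. Finally, when rewards are observed and $1-\alpha<(np)^{-1/2}$, our bounds can differ by a further factor of up to $p^{-1/2}$.

## 5. Conclusions

For an unknown Lipschitz reward function and a fixed approximation ratio below one, monotonicity cannot be dropped from the guarantee of Li et al. (2016), even on a single item. With observed rewards and an unrestricted number of items, the optimal exponent is $(2r+2)/(3r+4)$. One oracle call per step attains it, and further calls do not improve it. The exact dependence on $d$ and $K$, and the cost of not knowing $r$, remain open.

## A. Proof of Theorem 4.3

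We use two random families of instances. A lower bound on the average regret over a family implies the same bound for one of its members.

In both families, weights are Gaussian with variance 1. The reward is Bernoulli with mean $f(\boldsymbol A_t,w_t)$, drawn independently of the weights. Every list begins with a *gate*, which is an item whose feature is always zero. If the gate's weight exceeds the upper $p$-quantile of $N(0,1)$, the gate is *passed* and the whole list is observed. Otherwise only the gate is observed.

Among the gates are $g_0,g_1,\dots,g_M$, where $M=\lceil5000n^2r^{3/2}/\alpha\rceil$. An index $i_*$ is drawn uniformly from $[M]$, independently of all other parameters. Lists beginning with $g_i$ for $i\in[M]\setminus\{i_*\}$ have reward zero. The index $i_*$ affects only which of these gates carries rewards. In particular, it affects neither the oracle nor $f_t^*$.

In the *silenced game*, lists beginning with $g_{i_*}$ also have reward zero, while the benchmark $\alpha f_t^*$ is unchanged.

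**Lemma A.1.** *The average regrets in the original and silenced games differ by at most $\alpha/(5000r^{3/2})$.*

*Proof.* Couple the games so that they agree until the agent first plays a list beginning with $g_{i_*}$. The silenced run is independent of $i_*$ and uses at most $n$ gates. The runs therefore differ with probability at most $n/M$. When they do, their cumulative regrets differ by at most $n$. □

The first family supplies the term $\sqrt n$.

**Lemma A.2.** *Every agent has $R^\alpha(n)\ge\alpha\sqrt n/40$ on some monotone instance.*

*Proof.* Add one item $a$ with feature $e_1$. Let $\theta_*=(\frac12\pm\delta)e_1$ with a uniform sign and $\delta=1/(9\sqrt n)$. The feasible lists are $(g_0)$ and $(g_i,a)$ for $0\le i\le M$. The nonzero rewards are

$$f((g_0),w)=\tfrac\alpha2,\qquad f((g_0,a),w)=\alpha w(a),\qquad f((g_{i_*},a),w)=\max\{\tfrac12,w(a)\}.$$

The oracle returns the better of $(g_0)$ and $(g_0,a)$, which is an $\alpha$-approximation.

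Consider the silenced game. In one step, the observed weights contribute at most $2p\delta^2$ to the Kullback-Leibler divergence between the two signs. The reward contributes at most $(2\alpha\delta)^2/(\alpha/8)\le32\delta^2$. The total is at most $34n\delta^2\le\frac12$, so the total variation distance is at most $\frac12$ by Pinsker's inequality.

All regrets in this game are non-negative. Under the plus sign, every list other than $(g_0,a)$ costs at least $\alpha\delta$. Under the minus sign, $(g_0,a)$ costs $\alpha\delta$. The average regret is thus at least $\alpha\delta n/4=\alpha\sqrt n/36$. Lemma A.1 completes the proof. □

Let $X=\min\{(1-\alpha)n,\Phi_r\}$. If $X<\sqrt n$, Lemma A.2 proves the theorem. We therefore assume $\sqrt n\le X\le n$, which also gives $pX\ge1$. Set

$$\Delta=\frac{X}{200n\sqrt r},\quad m=\big\lceil24(X^2/n)^{1/r}\big\rceil,\quad\varepsilon=2\Delta m,\quad N=\lceil pX\rceil,\quad T=\Big\lceil\frac{n^2}{2X^2}\Big\rceil.$$

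The inequality $X\le\Phi_r$ is equivalent to $(X/n)(X^2/n)^{1/r}\le(pX)^{-1/2}$. We also have $m\le25(X^2/n)^{1/r}$, $N\le2pX$ and $T\le n^2/X^2$. It follows that

$$\Delta\le\frac{1-\alpha}{8},\qquad\varepsilon\le\frac1{4\sqrt{rpX}}\le\frac1{4\sqrt r},\tag{4}$$

$$2N\varepsilon^2+10T\Delta^2\le1,\qquad\frac{n}{Tm^r}\le\frac1{12},\qquad T-1\le\frac n2.\tag{5}$$

**Items of the second family.** Let

$$Z=\{\tfrac12e_1+2\Delta j:\ j\in\{0,\dots,m-1\}^r\}\subset\mathbb R^r.$$

Draw $z_*\in Z$ and $k_1,\dots,k_n\in[r]$ uniformly and independently. Besides $g_0,\dots,g_M$, there is a gate $h_z$ for each $z\in Z$. There are *sensors* $a_1,\dots,a_r$, where $a_k$ always has feature $e_k$. There are also *keys* $c_1,\dots,c_n$, defined as follows.

- If $d>r$, let $\theta_*=(z_*,\frac12,0,\dots,0)$. Key $c_t$ has feature $e_{r+1}$ at time $t$ and feature $0$ otherwise. Put $\kappa_t(w)=\min\{1,2w(c_t)\}$. Only the sensors are irregular.
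- If $d=r$, let $\theta_*=z_*$. Key $c_t$ has feature $0$ at time $t$ and feature $e_1$ otherwise. Put $\kappa_t(w)=(1-2w(c_t))_+$. The sensors and the keys are irregular.

In both cases $\kappa_s(w_t)=\mathbb 1\{s=t\}$, and the irregular features span $r$ dimensions. By (4), $\|\theta_*\|_2\le2^{-1/2}+\varepsilon\sqrt r\le1$ and all means lie in $[0,1]$.

**Lists and rewards.** For $z\ne z_*$, let $k(z)$ be the first coordinate in which $z$ differs from $z_*$, and let $k(z_*)=0$. There are three kinds of feasible lists.

- A *guess list* $G_{t,z}=(h_z,c_t)$ has reward
$$f(G_{t,z},w)=\alpha\,\kappa_t(w)\big(\tfrac18+\Delta\,\mathbb 1\{k_t\ne k(z)\}\big).$$
- A *sensor list* $(g_i,c_t,a_k)$ with $i\in[M]$ has reward zero unless it is $A_t^*=(g_{i_*},c_t,a_{k_t})$, for which
$$f(A_t^*,w)=\kappa_t(w)\Big(\tfrac18+\big(\Delta-|w(a_{k_t})-z_{*,k_t}|\big)_+\Big).$$
- A *pair list* $D_{t,t'}=(g_0,c_t,c_{t'})$ with $t\ne t'$ has reward
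$$f(D_{t,t'},w)=\tfrac12\min\{\kappa_t(w),\kappa_{t'}(w)\}.$$

Each $\kappa_t$ is 2-Lipschitz with values in $[0,1]$, and $\frac18+\Delta\le\frac14$. Thus $f$ takes values in $[0,1]$ and is Lipschitz with $B=1$ and $\gamma_k=1$. It is non-decreasing in every regular item, and $f_t^*=\frac18+\Delta$.

**The oracle.** On input $w$, let $t$ and $t'$ index the largest and second largest values of $\kappa_s(w)$. Let $z(w)\in Z$ be obtained by rounding each $w(a_k)$ to the nearest grid value in coordinate $k$. Ties are broken by fixed rules. Define

$$\mathcal O_{\mathcal S}(w)=\begin{cases}D_{t,t'},&\kappa_{t'}(w)\ge\kappa_t(w)/4,\\G_{t,z(w)},&\text{otherwise.}\end{cases}$$

The oracle, the feasible set, the features and the stopping rule do not depend on $(i_*,z_*,k_1,\dots,k_n)$. Revealing them gives the agent no information about these parameters.

**Lemma A.3.** *This map is an $\alpha$-approximation oracle for every instance in the family.*

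*Proof.* Write $\kappa=\kappa_t(w)$ and $\kappa'=\kappa_{t'}(w)$. By (4), $\alpha(\frac18+\Delta)\le\frac18$.

Suppose first that $\kappa'\ge\kappa/4$. The returned list is a best pair list and has value $\kappa'/2\ge\kappa/8$. Every guess or sensor list has value at most $\kappa(\frac18+\Delta)$, and $\alpha$ times this is at most $\kappa/8$.

Now suppose that $\kappa'<\kappa/4$. Pair lists, lists with a key other than $c_t$, and guess lists all have value at most $\kappa/8$. The returned list has value at least $\alpha\kappa/8$. It remains to compare it with $A_t^*$.

If $k_t\ne k(z(w))$, the returned list has value $\alpha\kappa(\frac18+\Delta)\ge\alpha f(A_t^*,w)$. If $k_t=k(z(w))$, then $w(a_{k_t})$ was rounded to a value other than $z_{*,k_t}$. The grid spacing is $2\Delta$, so $|w(a_{k_t})-z_{*,k_t}|\ge\Delta$ and $f(A_t^*,w)=\kappa/8$. □

**The silenced game.** Say that the agent *guesses* $z$ at time $t$ if it plays $G_{t,z}$. Call every other play *wasteful*.

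The variable $k_t$ affects only the reward at time $t$. It is independent of $z_*$, the past and the current play, so we may average over it. A guess of $z_*$ then has a Bernoulli reward with mean $\alpha(\frac18+\Delta)$ and no regret. Every other guess has a Bernoulli reward with mean

$$\mu_0=\alpha\big(\tfrac18+\Delta-\Delta/r\big)\in[\alpha/8,1/8]$$

and expected regret $\alpha\Delta/r$. The law of the weights observed in a guess does not depend on $z_*$.

A wasteful play has reward zero and regret at least $\alpha/8$. If its gate is passed, it reveals at most two Gaussian weights whose means are coordinates of $z_*$. Its other observations have laws that do not depend on $z_*$.

Let $\mathbb P_z$ be the law of this game when $z_*=z$. Let $F_z$ be the event that $z$ is guessed $T$ times before $N$ wasteful plays have passed their gates.

**Lemma A.4.** $\ m^{-r}\sum_{z\in Z}\mathbb P_z(F_z)\le\frac12$.

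*Proof.* Define a reference law $\mathbb P_0$ under which every guess has mean reward $\mu_0$ and the weights are distributed as for $z_*=\frac12e_1$. Fix $z$. Stop the game at the end of the $T$-th guess of $z$, the $N$-th passed wasteful play, or step $n$, whichever comes first. The event $F_z$ is determined by then. Let $\mathcal L$ be the likelihood ratio of $\mathbb P_z$ to $\mathbb P_0$ at that time.

Reveal the observations one at a time. Under $\mathbb P_0$, the conditional second moment of the next factor of the likelihood ratio is:

- at most $e^{\varepsilon^2}$ for a Gaussian weight whose mean is a coordinate of $z_*$, since the two means differ by at most $\varepsilon$;
- equal to $1+(\alpha\Delta/r)^2/(\mu_0(1-\mu_0))\le e^{10\Delta^2}$ for the reward of a guess of $z$;
- equal to 1 for every other observation.

The squared likelihood ratio divided by the product of these conditional moments is a $\mathbb P_0$-martingale with mean 1. Up to the stopping time, there are at most $2N$ observations of the first kind and $T$ of the second. Optional stopping and (5) give $\mathbb E_0\mathcal L^2\le e$. By the Cauchy-Schwarz inequality,

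$$\mathbb P_z(F_z)\le\sqrt{e\,\mathbb P_0(F_z)}.$$

In any run, at most $n/T$ points are guessed $T$ times, so $\sum_z\mathbb P_0(F_z)\le n/T$. Jensen's inequality and (5) now yield

$$m^{-r}\sum_z\mathbb P_z(F_z)\le\sqrt{\frac{en}{Tm^r}}\le\sqrt{\frac e{12}}\le\frac12.\qquad\square$$

*Proof of Theorem 4.3.* Let $\boldsymbol W$ count the wasteful plays and $\boldsymbol Y$ the wrong guesses in the silenced game. Let $\mathcal R$ be its average regret. Since $\Delta/r\le\frac18$,

$$\mathcal R\ge\frac\alpha8\,\mathbb E\boldsymbol W,\qquad\mathcal R\ge\frac{\alpha\Delta}{r}\,\mathbb E[\boldsymbol W+\boldsymbol Y].$$

If $F_{z_*}$ fails, then either at least $N$ wasteful plays pass their gates, or $z_*$ is guessed at most $T-1\le n/2$ times. In the second case $\boldsymbol W+\boldsymbol Y\ge n/2$. The expected number of passed wasteful plays is $p\,\mathbb E\boldsymbol W$. Lemma A.4 and Markov's inequality give

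$$\frac12\le\frac{p\,\mathbb E\boldsymbol W}{N}+\frac{2\,\mathbb E[\boldsymbol W+\boldsymbol Y]}{n}\le\frac{\mathcal R}{\alpha}\Big(\frac{8p}{N}+\frac{2r}{n\Delta}\Big)\le\frac{408\,r^{3/2}\,\mathcal R}{\alpha X}.$$

Thus $\mathcal R\ge\alpha X/(816r^{3/2})$. By Lemma A.1, some instance has regret at least $\alpha X/(1000r^{3/2})$. Taking the larger of this bound and that of Lemma A.2 proves the inequality. The number of items is at most $M+1+m^r+r+n$, and $m^r\le25^rn$. □

## B. Proof of Theorem 4.4

We first bound the number of epochs and the widths of the played lists. The determinant argument follows Abbasi-Yadkori et al. (2011) and Lemma A.3 of Li et al. (2016).

**Lemma B.1.** *For any rule of choosing lists, there are at most $H$ epochs, and*

$$\mathbb E\sum_ts_t(\boldsymbol A_t)^2\le\frac{2H}p,\qquad\mathbb E\sum_ts_t(\boldsymbol A_t)\le\sqrt{\frac{2Hn}p}.$$

*Proof.* For positive semidefinite $C$, we have $\det(I+C)\ge1+\operatorname{tr}C$. A completed epoch therefore multiplies $\det V$ by at least $1+\sum\boldsymbol u_t\ge2$, where the sum is over that epoch. As $1\le\det V\le(1+nK/d)^d$, there are at most $H$ epochs.

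Each epoch contributes at most 2 to $\sum_t\boldsymbol u_t$. On full observation $\boldsymbol u_t=s_t(\boldsymbol A_t)^2$, so $\mathbb E\boldsymbol u_t\ge p\,\mathbb Es_t(\boldsymbol A_t)^2$. This proves the first inequality. The second follows by the Cauchy-Schwarz inequality. □

In an epoch satisfying (2), let $\xi_*=V^{1/2}(\theta_*-\hat\theta)/\beta$, so that $\|\xi_*\|_2\le1$. Let $\Pi$ be the orthogonal projection onto $V^{-1/2}\mathcal U$. For every probe $\xi$,

$$\begin{aligned}U_t^\xi(a)&\ge w_t(a)&&(a\notin E_0),\\|U_t^\xi(a)-w_t(a)|&\le\beta\,\|\Pi(\xi-\xi_*)\|_2\,\sigma_t(a)&&(a\in E_0).\end{aligned}\tag{6}$$

Call $\xi$ *accurate* if $\|\Pi(\xi-\xi_*)\|_2\le6\rho\sqrt d$.

**Lemma B.2.** *In an epoch satisfying (2), each drawn probe is accurate with conditional probability at least $\rho^r/4$.*

*Proof.* If $\rho\ge\frac23$, every probe is accurate because $\|\xi-\xi_*\|_2\le4\sqrt d$.

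Suppose $\rho<\frac23$, and let $\zeta\sim N(0,I)$. Use an orthonormal basis whose first $r'\le r$ vectors span the range of $\Pi$. For $j\le r'$, symmetry of the Gaussian density gives

$$\mathbb P(|\zeta_j-\xi_{*,j}|\le2\rho)\ge e^{-\xi_{*,j}^2/2}\,\mathbb P(|\zeta_j|\le2\rho)\ge e^{-\xi_{*,j}^2/2}\rho.$$

The last step uses concavity in $\rho$ and $\mathbb P(|\zeta_j|\le\frac43)>\frac23$. By Markov's inequality, $\sum_{j>r'}\zeta_j^2\le2d$ with probability at least $\frac12$.

These independent events all hold with probability at least $e^{-1/2}\rho^r/2\ge\rho^r/4$. When they hold, $\zeta$ is accurate and $\|\zeta\|_2^2\le(1+\frac43\sqrt d)^2+2d\le9d$. Conditioning on $\|\zeta\|_2\le3\sqrt d$ can therefore only increase their probability. □

**Lemma B.3.** *Suppose (2) holds, step $t$ is not forced, and $\xi$ is accurate. Then $A=\mathcal O_{\mathcal S}(U_t^\xi)$ satisfies*

$$f(A,w_t)+\min\{1,\Lambda s_t(A)\}\ge\alpha f_t^*-\Lambda\rho\varepsilon.$$

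*Proof.* Let $A^*$ be optimal for $w_t$. By (6), each irregular coordinate of $U_t^\xi$ is within $6\beta\rho\varepsilon\sqrt{d/K}$ of its true value. Apply monotonicity to the regular coordinates and Lipschitz continuity to the irregular ones. Since $\sum_k\gamma_k\le\sqrt{KC_\gamma}$, this gives $f(A^*,U_t^\xi)\ge f_t^*-\Lambda\rho\varepsilon$. The oracle guarantee then gives $f(A,U_t^\xi)\ge\alpha f_t^*-\Lambda\rho\varepsilon$, and Lemma 4.2 finishes the proof. □

*Proof of Theorem 4.4.* A forced step has $s_t(\boldsymbol A_t)^2\ge\varepsilon^2/K$ and regret at most 1. By Lemma B.1, forced steps cost at most $2HK/(p\varepsilon^2)$ in expectation. All sums over $t$ below run over unforced steps.

Call an epoch *good* if it satisfies (2) and its pool contains an accurate probe. By Lemmas 4.1 and B.2, some epoch fails to be good with probability at most $1/n+He^{-J\rho^r/4}\le2/n$. Let $j_t$ index the first accurate probe if the current epoch is good, and let $j_t=1$ otherwise. This index is determined at the start of the epoch.

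Put $A_{t,j}=\mathcal O_{\mathcal S}(U_t^{\xi_j})$ and

$$\mu_t(j)=f(A_{t,j},w_t)+\min\{1,\Lambda s_t(A_{t,j})\}\ge0.$$

By Lemma B.3, every unforced step satisfies

$$\alpha f_t^*-f(\boldsymbol A_t,w_t)\le\Lambda\rho\varepsilon+\mu_t(j_t)-\mu_t(\boldsymbol I_t)+\Lambda s_t(\boldsymbol A_t)+\mathbb 1\{\text{the epoch is not good}\}.\tag{7}$$

Let $\pi_t$ be the distribution used at time $t$, and let $\hat\ell_t(j)=\boldsymbol\ell_t\mathbb 1\{\boldsymbol I_t=j\}/\pi_t(j)$. Within one epoch, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives, for every $j$,

$$-\ln J-\eta\sum_t\hat\ell_t(j)\le\sum_t\ln\sum_i\pi_t(i)e^{-\eta\hat\ell_t(i)}\le-\eta\sum_t\boldsymbol\ell_t+\frac{\eta^2}2\sum_t\sum_i\pi_t(i)\hat\ell_t(i)^2.$$

Take $j=j_t$ and add over the epochs. The conditional mean of $\hat\ell_t(j)$ is $1-\mu_t(j)/2$. The conditional mean of $\sum_i\pi_t(i)\hat\ell_t(i)^2$ is at most $J$, because $\boldsymbol\ell_t\in[0,1]$. Hence

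$$\frac12\,\mathbb E\sum_t\big(\mu_t(j_t)-\mu_t(\boldsymbol I_t)\big)\le\frac{H\ln J}\eta+\frac{\eta nJ}2=\sqrt{2HnJ\ln J}.$$

Summing (7) and applying Lemma B.1 proves (3).

For the stated parameters, (1) shows that $\varepsilon,\rho\le1$ and $\sqrt{n/p}\le\Phi_r$. Direct substitution gives

$$\frac1{p\varepsilon^2}=n\rho\varepsilon=\sqrt{n\rho^{-r}}=\Phi_r.$$

Also $\rho^{-r}\le n$, so $\ln J=O(\ln(nH))$. Every term of (3) is therefore $\tilde O(\Phi_r)$. □

## C. Proof of Theorem 4.6

Use the same epochs, with no forced steps. As the pool, take a $1/(n\sqrt K)$-net of the unit ball with at most $(3n\sqrt K)^d$ points. At each step, compute $A_{t,j}=\mathcal O_{\mathcal S}(U_t^{\xi_j})$ for every probe in the pool.

Suppose (2) holds. Let $U^\circ$ and $A^\circ$ be the oracle input and output for the probe nearest to $\xi_*$. Since $\sigma_t(a)\le1$, (6) bounds the error of $U^\circ$ on each irregular item by $\beta/(n\sqrt K)$. The argument of Lemma B.3 gives

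$$f(A^\circ,U^\circ)\ge\alpha f_t^*-\Lambda/n.\tag{8}$$

For part (a), play a returned list $A$ of largest width $s_t$, and let $U$ be the input that produced it. Since $f\le1$, the oracle guarantee implies $f(A^\circ,U)\le f(A,U)+1-\alpha$. By Lemma 4.2,

$$\begin{aligned}f(A^\circ,U^\circ)&\le f(A^\circ,U)+\Lambda s_t(A^\circ)\\&\le f(A,U)+(1-\alpha)+\Lambda s_t(A)\\&\le f(A,w_t)+(1-\alpha)+2\Lambda s_t(A).\end{aligned}$$

Together with (8) and Lemmas 4.1 and B.1, this yields

$$R^\alpha(n)\le(1-\alpha)n+2\Lambda\sqrt{2Hn/p}+\Lambda+1.$$

For part (b), play the returned list $A$ whose value $f(A,U)$ at its own input $U$ is largest. Then $f(A^\circ,U^\circ)\le f(A,U)\le f(A,w_t)+\Lambda s_t(A)$. The same argument gives $R^\alpha(n)\le\Lambda\sqrt{2Hn/p}+\Lambda+1$. □

## D. Proof of Theorem 4.7

**Upper bound.** Run Algorithm 1 with the single probe $\xi=0$, which needs no reward observations. Under (2), this probe is accurate for $\rho=1$. Lemmas 4.1, B.1 and B.3 give

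$$R^\alpha(n)\le\frac{2HK}{p\varepsilon^2}+\Lambda n\varepsilon+\Lambda\sqrt{\frac{2Hn}p}+1.$$

With $\varepsilon=(np)^{-1/3}$, this is $\tilde O(p^{-1/3}n^{2/3}+\sqrt{n/p})$. The better of this algorithm and the one in Theorem 4.6(a) has regret $\tilde O(\Psi)$.

**Lower bound.** It suffices to treat $r=1$, since the class of instances grows with $r$.

In Lemma A.2, take $\delta=1/(9\sqrt{np})$. The rewards no longer contribute to the divergence, which is at most $2np\delta^2\le\frac12$. The lemma then gives regret at least $\alpha\sqrt{n/p}/40$.

Let $X=\min\{(1-\alpha)n,\ p^{-1/3}n^{2/3}\}$. If $X<\sqrt{n/p}$, we are done. Otherwise $pX\ge1$. Use the second family of Appendix A with $m=24$, $T=\lceil n/2\rceil$, and the same formulas for $\Delta$, $\varepsilon$ and $N$.

Since $X^3\le n^2/p$, we have $\varepsilon\le X/(4n)\le1/(4\sqrt{pX})$, so (4) holds. The last two inequalities of (5) also hold, as does $2N\varepsilon^2\le1$. The term $10T\Delta^2$ is not needed in Lemma A.4, because rewards do not enter the likelihood ratio. The rest of the proof is unchanged and gives regret at least $\alpha X/1000$. The larger of the two bounds is at least $\alpha\Psi/2000$. □
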